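\documentclass[a4paper]{amsart}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\let\mc=\mathcal
\newcommand{\R}{\mathbb{R}}
\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Convergence of mixed finite elements for optimal transport]{A direct convergence proof for mixed finite elements in dynamical optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Natale and Todeschi on the convergence of their mixed finite element scheme for dynamical optimal transport, for arbitrary probability measures and with no relation between the mesh size $h$ and the time step $\tau$. The proof rests on one explicit competitor, a superposition of moving bumps averaged in time. It needs no regularization of the exact solution, no lower bound on the density and no correction of the endpoints. It also shows that the discrete cost converges at rate $\sqrt{h+\tau}$.
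\end{abstract}

\maketitle

\section{Introduction}

Optimal transport interpolates between two densities by displacing their mass, and this makes it a useful tool for reconstructing the evolution of a physical quantity from two observations. The interpolation has no smoothing effect: it may vanish on large regions, and a point mass may travel as a point mass. A convergence theory for its discretizations must therefore cover both vacuum and concentration.

Given two probability measures $\rho_0,\rho_1$ on a convex domain $D\subset\R^d$, the formulation of Benamou and Brenier \cite{BB} asks for a density $\rho$ and a momentum $m$, with no flux through $\partial D$, solving
\begin{equation}\label{eq:dynamic}
\inf_{\rho,m}\left\{\int_0^1\!\!\int_D\frac{|m|^2}{2\rho}\,;\ \partial_t\rho+\dv_x m=0,\ \rho(0)=\rho_0,\ \rho(1)=\rho_1\right\}.
\end{equation}
Papadakis, Peyr\'e and Oudet \cite{PPO} discretized this problem by finite differences on staggered grids. Natale and Todeschi \cite{NT} extended their scheme to unstructured meshes using $H(\mathrm{div})$-conforming finite elements. With dual variables of degree one, they proved that the discrete minimizers converge weakly, along subsequences, to solutions of \eqref{eq:dynamic}, whatever the data and the ratio of the step sizes. The difficult part of such a result is to find a discrete curve with the prescribed endpoints and almost optimal cost, because the integrand in \eqref{eq:dynamic} is singular at $\rho=0$.

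The established way around this singularity was developed by Gigli and Maas \cite{GM} and by Gladbach, Kopfer and Maas \cite{GKM} for discretizations in space, and by Erbar, Rumpf, Schmitzer and Simon \cite{ERSS} for discretizations in time. Lavenant \cite{Lav} turned it into a general theorem for fully discrete schemes. One first replaces the exact solution by a smooth and strictly positive curve, using the heat flow and an elliptic problem. One then samples this curve. Since its endpoints have changed, one finally joins them to the data by means of a controllability estimate. The proof in \cite{NT} checks the hypotheses of Lavenant's theorem. For this it uses maximum norm estimates for the $L^2$ projection onto the momentum space, imports controllability from the finite volume scheme of \cite{GKM}, and adapts the regularization to polytopes through elliptic regularity on non-smooth domains. Li and Zou \cite{LZ} later extended Lavenant's framework to unbalanced and matrix-valued transport. We know of no other proof of the theorem in \cite{NT}.

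These arguments give no rate. Natale and Todeschi \cite{NTfv} obtained error estimates for finite volume schemes when the solution is smooth and positive. Ishida and Lavenant \cite{IL} proved a rate $\sqrt h$ for the cost between arbitrary measures, for a different scheme, which discretizes the dual Hamilton--Jacobi problem on the torus with proportional time and space steps.

\subsection{Contributions and structure of the paper}

We prove the convergence theorem of \cite{NT} in full (Theorem \ref{th:convergence}) without the framework of \cite{Lav} or any of the tools just listed. Instead of regularizing the solution and repairing its endpoints, we write down a competitor which is admissible from the start. Three observations make this possible.
\begin{enumerate}
\item Vacuum is harmless. If the momentum is Lipschitz and the velocity is bounded, the increase of the action under Raviart--Thomas interpolation has a bound which involves no lower bound on the density (Lemma \ref{lem:cell}).
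\item The mesh cannot distinguish a point mass from a smooth bump inside the same element. Such a bump can inflate, travel and deflate into another element at almost optimal cost (Lemma \ref{lem:bump}).
\item After a moving average in time, the time discretization of any curve is controlled by convexity alone, independently of the mesh (Lemma \ref{lem:time}).
\end{enumerate}
The only facts from optimal transport that we use are the existence of an optimal plan and the Benamou--Brenier formula. The estimates are explicit, and with one more paragraph they give the rate $\sqrt{h+\tau}$ for the cost (Proposition \ref{prop:rate}), which appears to be new for this scheme.

Several ingredients are borrowed. Sampling by commuting projections comes from \cite{Lav,NT}, and our sampling in time is that of \cite{ERSS}. Curves issued from single cells are superposed in \cite{ERSS,GKM,Lav} to get bounds up to a constant factor; here the superposition gives the sharp constant, which is why nothing else is needed. Contraction towards an interior point is a standard way of keeping a mollified measure in the domain (see, e.g., \cite{LZ}). The fact that convolution decreases the action is classical \cite[Section 8.1]{AGS}, and so is the multiplicative trace inequality \cite[Section 1.4]{DPE}, whose proof we repeat in Lemma \ref{lem:cell}.

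Section \ref{sec:notation} fixes the notation. Sections \ref{sec:dynamical} and \ref{sec:fe} recall the continuous problem and the finite element spaces. The scheme and the results are stated in Section \ref{sec:discrete}. Appendix \ref{app:proof} contains the whole proof of convergence, and Appendix \ref{app:rate} completes the error estimate.

\section{Notation}\label{sec:notation}

The domain $D\subset\R^d$, $d\in\{2,3\}$, is a compact convex polytope with non-empty interior, and $\Omega\coloneqq[0,1]\times D$. The closed ball with centre $c$ and radius $R$ is $\ball(c,R)$, and $\ball(x_*,R_*)$ is a largest ball contained in $D$. We write $\mc M$ for finite signed measures and $\mc P$ for probability measures. Weak convergence of measures is tested against continuous functions. The bracket $\langle\cdot,\cdot\rangle$ is the integral of a function against a measure or another function. The letter $C$ stands for constants depending only on $D$ and on the constant $C_{mesh}$ in \eqref{eq:Cmesh}.

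\section{Dynamical formulation of the transport problem}\label{sec:dynamical}

Let $\mc C$ be the set of measures $\sigma=(\rho,m)\in\mc M(\Omega)^{d+1}$ such that
\begin{equation}\label{eq:weak}
\langle\nabla_{t,x}\phi,\sigma\rangle=\langle\phi(1,\cdot),\rho_1\rangle-\langle\phi(0,\cdot),\rho_0\rangle\qquad\forall\,\phi\in C^1(\Omega),
\end{equation}
and let $K\coloneqq\{(a,b)\in\R\times\R^d\,;\ a+|b|^2/2\le0\}$. The precise meaning of \eqref{eq:dynamic} is
\begin{equation}\label{eq:BB}
\inf_{\sigma\in\mc C}\mc A(\sigma),\qquad \mc A(\sigma)\coloneqq\sup_{q\in C(\Omega;K)}\langle q,\sigma\rangle .
\end{equation}
The following is classical; see Theorems 1.4 and 5.28 in \cite{San}.

\begin{theorem}[Kantorovich; Benamou and Brenier]\label{th:BB}
Let $\rho_0,\rho_1\in\mc P(D)$. Among the measures $\gamma\in\mc P(D\times D)$ with marginals $\rho_0$ and $\rho_1$, the integral $\int|x-y|^2\ed\gamma$ attains its minimum, denoted by $W_2^2(\rho_0,\rho_1)$. The infimum in \eqref{eq:BB} equals $W_2^2(\rho_0,\rho_1)/2$.
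\end{theorem}

The support function of $K$ is
\[
B(\rho,m)\coloneqq\sup_{(a,b)\in K}(a\rho+b\cdot m)=
\begin{cases}
|m|^2/(2\rho)&\text{if }\rho>0,\\
0&\text{if }(\rho,m)=0,\\
+\infty&\text{otherwise.}
\end{cases}
\]
For functions $\rho,m$ on $D$ we set $A(\rho,m)\coloneqq\int_DB(\rho,m)$. As $B$ is a supremum of linear functions, $A$ is \emph{sublinear}: it is positively homogeneous, and its value on a sum or integral is at most the sum or integral of its values.

\section{Finite element setting}\label{sec:fe}

\subsection{Spaces and interpolants on $D$}

Let $\mc T_h$ be a conforming mesh of $D$, made of simplices or of affine images of the unit cube, with maximal diameter $h$. As in \cite{NT}, we assume
\begin{equation}\label{eq:Cmesh}
h^d\le C_{mesh}|T|\qquad\forall\,T\in\mc T_h .
\end{equation}
Since $|\partial T|\le Ch^{d-1}$ and the inradius of a convex body is at least $|T|/|\partial T|$, there are points $x_T$ and a constant $\kappa=\kappa(d,C_{mesh})>0$ such that
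\begin{equation}\label{eq:shape}
h|\partial T|\le C|T|,\qquad \ball(x_T,\kappa h)\subset T .
\end{equation}
When a measure is evaluated on elements, each point of $D$ is counted in exactly one element containing it, according to a fixed Borel partition.

Densities lie in the space $Q_h$ of piecewise constant functions, whose non-negative cone is $Q_h^+$. Dual variables lie in the space $X_h$ of discontinuous functions which are affine on each simplex, or multi-affine in the reference coordinates on each image of the cube. Momenta lie in $V_h\subset H(\mathrm{div};D)$, which is one of the lowest order Raviart--Thomas spaces, $\mc{RT}_0$ on simplices and $\mc{RT}_{[0]}$ on images of the cube, or the space $\mc{BDM}_1\supset\mc{RT}_0$ of all piecewise affine fields in $H(\mathrm{div};D)$ on simplices \cite{BBF}. In all cases $V_h\subset(X_h)^d$. The fields in $V_h$ with zero normal component on $\partial D$ form the subspace $\mathring V_h$.

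For a measure $\rho$ and a Lipschitz field $m$ we set
\[
\Pi_{Q_h}\rho|_T\coloneqq\frac{\rho(T)}{|T|},\qquad
\Pi_{V_h}m|_T\coloneqq\sum_{F\text{ facet of }T}\Big(\int_Fm\cdot n\Big)\varphi_F ,
\]
where $n$ is the outer normal and the $\varphi_F$ are the Raviart--Thomas shape functions, even when $V_h=\mc{BDM}_1$. On a simplex, $\varphi_F(x)=(x-v_F)/(d|T|)$, with $v_F$ the vertex opposite to $F$. On an image of the cube, $\varphi_F=s_Fe_F/|T|$, where $e_F$ is the edge vector leading from the opposite facet to $F$, and the affine function $s_F$ equals $0$ on that facet and $1$ on $F$. The operator $\Pi_{V_h}$ preserves fluxes through facets and reproduces constants on each element. By the divergence theorem and the bound $|\varphi_F|\le h/|T|$,
\begin{equation}\label{eq:RT}
\dv\Pi_{V_h}m=\Pi_{Q_h}\dv m,\qquad \sup_T|\Pi_{V_h}m|\le\frac{h}{|T|}\int_{\partial T}|m| .
\end{equation}
Since $\Pi_{Q_h}$ only moves mass within elements,
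\begin{equation}\label{eq:data}
|\langle f,\Pi_{Q_h}\rho-\rho\rangle|\le h\operatorname{Lip}(f)\qquad\forall\,\rho\in\mc P(D).
\end{equation}

\subsection{Spaces and interpolants on $\Omega$}

Let $\tau=1/N$, $t_i=i\tau$ and $I_i=(t_{i-1},t_i)$. We consider fields $\sigma=(\rho,m)$ on $\Omega$ such that $\rho$ is continuous and piecewise affine in time, with values $\rho^i\in Q_h$ at $t_i$, and $m$ equals some $m^i\in\mathring V_h$ on $I_i$. The set $\mc C_{h,\tau}$ consists of those satisfying
\begin{equation}\label{eq:CEd}
\frac{\rho^i-\rho^{i-1}}{\tau}+\dv m^i=0\quad(1\le i\le N),\qquad \rho^0=\Pi_{Q_h}\rho_0,\quad\rho^N=\Pi_{Q_h}\rho_1 .
\end{equation}
These fields are exactly divergence-free in $\Omega$. They therefore satisfy \eqref{eq:weak} with the data $\Pi_{Q_h}\rho_0$ and $\Pi_{Q_h}\rho_1$.

Let $\mc K_{h,\tau}$ be the set of $K$-valued fields on $\Omega$ which coincide on each $I_i$ with an element of $(X_h)^{d+1}$. For $q\in C(\Omega;K)$, define $\mc Iq$ on $I_i\times T$ as the interpolant of $q(t_i,\cdot)$ at the vertices of $T$. Its values are convex combinations of the vertex values. Hence
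\begin{equation}\label{eq:nodal}
\mc Iq\in\mc K_{h,\tau},\qquad\|\mc Iq-q\|_{L^\infty}\le\omega_q(h+\tau),
\end{equation}
where $\omega_q$ is the modulus of continuity of $q$.

\section{Discrete problem and convergence}\label{sec:discrete}

The scheme of \cite{NT} with dual variables of degree one (the case $r=1$ there) is
\begin{equation}\label{eq:BBd}
J_{h,\tau}\coloneqq\inf_{\sigma\in\mc C_{h,\tau},\ \rho\ge0}\mc A_{h,\tau}(\sigma),\qquad
\mc A_{h,\tau}(\sigma)\coloneqq\sup_{q\in\mc K_{h,\tau}}\langle q,\sigma\rangle .
\end{equation}
Each $q\in\mc K_{h,\tau}$ is $K$-valued and constant in time on $I_i$, so that
\begin{equation}\label{eq:midpoint}
\mc A_{h,\tau}(\sigma)\le\tau\sum_{i=1}^NA\Big(\frac{\rho^{i-1}+\rho^i}{2},m^i\Big).
\end{equation}

\begin{theorem}[Natale and Todeschi {\cite[Theorem 5.4]{NT}}]\label{th:convergence}
Let $\rho_0,\rho_1\in\mc P(D)$, let the meshes $\mc T_h$ satisfy \eqref{eq:Cmesh} with a fixed constant, and let $\sigma_{h,\tau}$ minimize \eqref{eq:BBd}. Then every sequence $(h,\tau)\to(0,0)$ has a subsequence along which $\sigma_{h,\tau}$ converges weakly in $\mc M(\Omega)^{d+1}$ to a minimizer of \eqref{eq:BB}.
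\end{theorem}

The proof is given in Appendix \ref{app:proof}. It contains the upper bound in the next statement. The lower bound, which the theorem does not need, is proved in Appendix \ref{app:rate}.

\begin{proposition}\label{prop:rate}
If $h+\tau\le1/4$, then for all $\rho_0,\rho_1\in\mc P(D)$
\[
\Big|J_{h,\tau}-\frac12W_2^2(\rho_0,\rho_1)\Big|\le C\sqrt{h+\tau}.
\]
\end{proposition}

\begin{remark}[Scope]
The argument uses the static formulation of the problem and the fact that $D$ is a convex subset of $\R^d$. It does not replace the abstract theorem of \cite{Lav}, which also covers manifolds and other schemes. We do not claim that the rate above is optimal.
\end{remark}

\appendix

\section{Proof of Theorem \ref{th:convergence}}\label{app:proof}

Throughout, $\eps\coloneqq\sqrt{h+\tau}$, and we may assume $\eps\le1/2$. A \emph{path} is a bounded measurable map $(\rho,m):[0,1]\to Q_h^+\times\mathring V_h$ such that $\rho$ is Lipschitz in time and $\partial_t\rho+\dv m=0$ for a.e.\ $t$. Its \emph{energy} is $\int_0^1A(\rho(t),m(t))\ed t$. We first build paths of almost optimal energy and then discretize them in time.

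\begin{lemma}\label{lem:cell}
On an element $T$, let $\rho\ge0$ be integrable and let $m$ be an $L$-Lipschitz field with $|m|\le U\rho$ for a constant $U\ge0$. Then
\[
\int_TB(\Pi_{Q_h}\rho,\Pi_{V_h}m)\le\frac{U^2}{2}\int_T\rho+CULh|T| .
\]
\end{lemma}

\begin{proof}
Let $\bar\rho,\bar m$ be the means on $T$ and let $w\coloneqq m-\bar m$. Then
\[
|\bar m|\le U\bar\rho,\qquad|w|\le Lh,\qquad\int_T|w|\le2U\bar\rho|T| .
\]
By \eqref{eq:shape} we have $(x-x_T)\cdot n\ge\kappa h$ on $\partial T$, so
\[
\kappa h\int_{\partial T}|w|^2\le\int_T\dv\big(|w|^2(x-x_T)\big)\le\int_T\big(d|w|^2+2Lh|w|\big)\le CULh\,\bar\rho|T| .
\]
Set $e\coloneqq\sup_T|\Pi_{V_h}w|$. From \eqref{eq:RT}, \eqref{eq:shape} and the Cauchy--Schwarz inequality we get both
\[
e\le CLh\qquad\text{and}\qquad e^2\le\frac{Ch}{|T|}\int_{\partial T}|w|^2\le CULh\,\bar\rho .
\]
Since $\Pi_{V_h}m=\bar m+\Pi_{V_h}w$, it follows that on $T$
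\[
|\Pi_{V_h}m|^2\le(U\bar\rho+e)^2\le\bar\rho\,\big(U^2\bar\rho+CULh\big).
\]
If $\bar\rho>0$, divide by $2\bar\rho$ and integrate. If $\bar\rho=0$, the integrand is $B(0,0)=0$.
\end{proof}

\begin{lemma}\label{lem:bump}
For any $T,T'\in\mc T_h$ there is a path from $\mathbf 1_T/|T|$ to $\mathbf 1_{T'}/|T'|$ with energy at most $\frac12|x_T-x_{T'}|^2+C\eps$.
\end{lemma}

\begin{proof}
With $\lambda=\lambda(t)\coloneqq\min\{t,1-t,\eps\}$, define a centre and a radius by
\[
c(t)\coloneqq(1-\lambda)\big((1-t)x_T+tx_{T'}\big)+\lambda x_*,\qquad
R(t)\coloneqq(1-\lambda)\kappa h+\lambda R_* .
\]
The ball $\ball(c,R)$ is a convex combination of $\ball(x_T,\kappa h)$, $\ball(x_{T'},\kappa h)$ and $\ball(x_*,R_*)$, so it lies in $D$. It lies in $T$ at $t=0$ and in $T'$ at $t=1$. Also $R\ge\kappa h$, because $R_*\ge\kappa h$.

Fix a smooth probability density $k$ supported in the open unit ball, and put
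\[
\mu\coloneqq R^{-d}k(\xi),\qquad j\coloneqq R^{-d}k(\xi)\,(\dot c+\dot R\,\xi),\qquad\text{where }\xi\coloneqq\frac{x-c}{R}.
\]
By the chain rule $\partial_t\mu+\dv j=0$, and $j$ vanishes on $\partial D$. By \eqref{eq:RT}, the pair $(\Pi_{Q_h}\mu,\Pi_{V_h}j)$ is a path, and it has the required endpoints.

At a fixed time let $U\coloneqq|\dot c|+|\dot R|$. Then $|j|\le U\mu$, and $j$ is Lipschitz in $x$ with constant $CUR^{-d-1}$. Only the elements meeting $\ball(c,R)$ contribute to the action, and their total volume is at most $C(R+h)^d\le CR^d$. Summing Lemma \ref{lem:cell} over them gives
\[
A(\Pi_{Q_h}\mu,\Pi_{V_h}j)\le U^2\Big(\frac12+C\frac hR\Big).
\]
For $\eps<t<1-\eps$ we have $U\le|x_T-x_{T'}|$ and $h/R\le h/(\eps R_*)\le C\eps$. The remaining times have measure $2\eps$, and there $U\le3\operatorname{diam}D$ and $h/R\le1/\kappa$. Integration in time concludes the proof.
\end{proof}

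\begin{lemma}\label{lem:time}
If a path from $\Pi_{Q_h}\rho_0$ to $\Pi_{Q_h}\rho_1$ has finite energy $E$, then $J_{h,\tau}\le(1+6\eps)E$.
\end{lemma}

\begin{proof}
Rescale the path linearly to the interval $[0,1-\eps]$, which divides its momentum and its energy by $1-\eps$. Extend it to $\R$ with constant density and zero momentum on either side, and call the result $(\tilde\rho,\tilde m)$. With $\chi\coloneqq\eps^{-1}\mathbf 1_{(0,\eps)}$, the convolution in time $(\chi*\tilde\rho,\chi*\tilde m)$ is again a path on $[0,1]$ with the same endpoints. Consequently
\[
\rho^i\coloneqq(\chi*\tilde\rho)(t_i)\in Q_h^+,\qquad m^i\coloneqq\frac1\tau\int_{I_i}(\chi*\tilde m)(t)\ed t\in\mathring V_h
\]
satisfy \eqref{eq:CEd}. Moreover
\[
\Big(\frac{\rho^{i-1}+\rho^i}{2},m^i\Big)=\int_\R\big(\alpha_i(s)\tilde\rho(s),\beta_i(s)\tilde m(s)\big)\ed s,
\]
where
\[
\alpha_i(s)\coloneqq\frac{\chi(t_{i-1}-s)+\chi(t_i-s)}{2},\qquad\beta_i(s)\coloneqq\frac1\tau\int_{I_i}\chi(t-s)\ed t .
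\]

Fix $s$ such that neither $s$ nor $s+\eps$ is a grid point and $A(\tilde\rho(s),\tilde m(s))<\infty$; this holds for a.e.\ $s$. The step function $\chi(\cdot-s)$ has two jumps, at distance $\eps\ge\tau$. If $I_i$ contains no jump, then $\alpha_i=\beta_i$ and $A(\alpha_i\tilde\rho,\beta_i\tilde m)=\beta_iA(\tilde\rho,\tilde m)$. There are at most two other intervals. For these, $\alpha_i=1/(2\eps)$ and $\beta_i\le1/\eps$, so
\[
A(\alpha_i\tilde\rho,\beta_i\tilde m)=2\eps\beta_i^2A(\tilde\rho,\tilde m)\le\Big(\beta_i+\frac1\eps\Big)A(\tilde\rho,\tilde m).
\]
As $\tau\sum_i\beta_i\le1$, inequality \eqref{eq:midpoint} and the sublinearity of $A$ yield
\[
J_{h,\tau}\le\int_\R\tau\sum_{i=1}^NA(\alpha_i\tilde\rho,\beta_i\tilde m)\ed s\le\Big(1+\frac{2\tau}{\eps}\Big)\frac{E}{1-\eps}\le(1+6\eps)E .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convergence}]
\emph{Upper bound.} Let $\gamma$ be an optimal plan from Theorem \ref{th:BB}. The sum of the paths of Lemma \ref{lem:bump} with weights $\gamma(T\times T')$ is a path from $\Pi_{Q_h}\rho_0$ to $\Pi_{Q_h}\rho_1$. For $(x,y)\in T\times T'$ we have $|x_T-x_{T'}|^2\le|x-y|^2+Ch$. By sublinearity, the energy of the sum is thus at most $\frac12\int|x-y|^2\ed\gamma+C\eps$, and Lemma \ref{lem:time} gives
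\begin{equation}\label{eq:upper}
J_{h,\tau}\le\frac12W_2^2(\rho_0,\rho_1)+C\eps .
\end{equation}

\emph{Compactness.} Let $\sigma=(\rho,m)$ be admissible in \eqref{eq:BBd}. Then $\rho\ge0$, and $\int_\Omega\rho=1$ by \eqref{eq:CEd}. On each $S=I_i\times T$ put $M_S\coloneqq\sup_S|m|$ and $b\coloneqq m/M_S$, with $b\coloneqq0$ if $M_S=0$. Since $V_h\subset(X_h)^d$, we have $(-\frac12,b)\in\mc K_{h,\tau}$. Equivalence of norms for polynomials on the reference element gives $M_S^2|S|\le C\int_S|m|^2$. Therefore
\begin{equation}\label{eq:mass}
\int_\Omega|m|\le\sum_SM_S|S|\le C\langle b,m\rangle\le C\Big(\mc A_{h,\tau}(\sigma)+\frac12\Big).
\end{equation}
By \eqref{eq:upper} and \eqref{eq:mass}, $\|\sigma_{h,\tau}\|_{L^1(\Omega)}\le C$. Hence a subsequence converges weakly to some $\sigma^*\in\mc M(\Omega)^{d+1}$.

\emph{Passage to the limit.} Each $\sigma_{h,\tau}$ satisfies \eqref{eq:weak} with the projected data, so $\sigma^*\in\mc C$ by \eqref{eq:data}. For $q\in C(\Omega;K)$, the $L^1$ bound, \eqref{eq:nodal} and \eqref{eq:upper} give
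\[
\langle q,\sigma^*\rangle=\lim\,\langle\mc Iq,\sigma_{h,\tau}\rangle\le\liminf J_{h,\tau}\le\frac12W_2^2(\rho_0,\rho_1).
\]
Thus $\mc A(\sigma^*)\le\frac12W_2^2(\rho_0,\rho_1)$, and $\sigma^*$ minimizes \eqref{eq:BB} by Theorem \ref{th:BB}.
\end{proof}

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

In view of \eqref{eq:upper}, only the lower bound remains. As in \cite{NTfv,IL}, it comes from a solution of the continuous dual problem. We keep the notation $\eps=\sqrt{h+\tau}$. The finite-dimensional problem \eqref{eq:BBd} is lower semicontinuous and, by \eqref{eq:mass}, coercive. It therefore has a minimizer $\sigma_{h,\tau}$, and $\|\sigma_{h,\tau}\|_{L^1(\Omega)}\le C$.

By Kantorovich duality \cite[Sections 1.2 and 1.6]{San}, there are functions $\psi_0,\psi_1$ on $D$, with Lipschitz constants at most $\operatorname{diam}D$, such that
\[
\psi_1(y)-\psi_0(x)\le\frac12|x-y|^2,\qquad\langle\psi_1,\rho_1\rangle-\langle\psi_0,\rho_0\rangle=\frac12W_2^2(\rho_0,\rho_1).
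\]
Extend $\psi_0$ to $\R^d$ by composing it with the nearest point projection onto $D$. This preserves its Lipschitz constant, and the inequality now holds for all $x\in\R^d$ and $y\in D$. The Hopf--Lax function
\[
\phi(t,y)\coloneqq\min_{x\in\R^d}\Big\{\psi_0(x)+\frac{|x-y|^2}{2t}\Big\},\qquad\phi(0,\cdot)\coloneqq\psi_0,
\]
is $C$-Lipschitz on $[0,\infty)\times\R^d$ and satisfies $\partial_t\phi+\frac12|\nabla_x\phi|^2=0$ a.e.\ \cite[Section 3.3.2]{Evans}. By construction $\phi(1,\cdot)\ge\psi_1$ on $D$.

Let $\phi_\eps$ be its convolution with a space-time mollifier of width $\eps$ supported in $\{t<0\}$, so that $\phi_\eps$ is defined on $\Omega$ and $|\phi_\eps-\phi|\le C\eps$. The field $q\coloneqq\nabla_{t,x}\phi_\eps$ is $K$-valued, because $K$ is closed and convex, and $\omega_q(h+\tau)\le C(h+\tau)/\eps=C\eps$. Using \eqref{eq:nodal}, then \eqref{eq:weak} with the projected data, and then \eqref{eq:data}, we obtain
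\begin{align*}
J_{h,\tau}\ge\langle\mc Iq,\sigma_{h,\tau}\rangle
&\ge\langle\phi_\eps(1,\cdot),\Pi_{Q_h}\rho_1\rangle-\langle\phi_\eps(0,\cdot),\Pi_{Q_h}\rho_0\rangle-C\eps\\
&\ge\langle\psi_1,\rho_1\rangle-\langle\psi_0,\rho_0\rangle-C\eps ,
\end{align*}
which is the required bound. \qed

\end{document}
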